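\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\herr}{\widehat{\err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VCp}{\mathrm{VC}_{\mathrm{pop}}}
\newcommand{\VCe}{\mathrm{VC}_{\mathrm{emp}}}

\begin{document}

\title{Sharp Capacity and Generalization Bounds for ReLU Networks via Region Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much region entropy, the Shannon entropy of the activation pattern, constrains a deep ReLU network. Dhayalkar proposed that networks with $n$ neurons and region entropy $H$ have effective VC dimension $O(Hn)$. We show that this fails and find the correct bounds. With input dimension $d$ and $W$ weights, the largest random sample that such networks can shatter has size $\min\{nd\,2^H,\ W+n2^H,\ n^2\}$, up to logarithmic factors. In particular, the entropy needed to memorize $s$ points jumps by $\log d$ bits as $s$ passes the number of weights. Below the VC dimension, we obtain the worst-case generalization gap and the minimax excess risk with their leading constants. For large samples both are of order $\sqrt{Hn^2/s}$, when the depth is at least a constant and at most polynomial in the width. Thus $H$ replaces exactly the logarithmic factor in the classical VC bound.
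\end{abstract}

\section{Introduction}
A ReLU network divides its input space into regions of constant activation pattern. These regions are the nodes of the \emph{ReLU Transition Graph} (RTG)~\cite{rtg}. Many of them may carry almost no data, so it is natural to replace their number by the entropy $H$ of the region containing a random input.

Dhayalkar~\cite[Theorem IV.3]{source} states, with a proof sketch, that a network of depth $L$, width $m$ and region entropy $H$ has effective VC dimension $O(HLm)$. The classical VC dimension is about $(Lm)^2$, so this would be a quadratic saving. The effective dimension is not defined in~\cite{source}. It could mean the size of a shattered sample with entropy measured on the population, the same with entropy measured on the sample, or the quantity $D$ in a generalization bound $\sqrt{D/s}$.

In this work we give matching upper and lower bounds under all three readings. The proposed bound fails under each, already for planar inputs. Entropy nevertheless controls capacity, with no assumption on the weights or on how they were learned.

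\vspace{0.5em}
\noindent\textbf{Contributions.} Write $n=Lm$ and $W=Lm^2$. For a sample size $s\ge d$, put
\begin{equation}\label{eq:thresholds}
\begin{aligned}
\alpha(s)&=\begin{cases}\max\{0,\log(s/(nd))\},& s\le W,\\ \log(s/n),& s>W,\end{cases}\\
\beta(s)&=\tfrac12\bigl(\alpha(s)+\log(s/d)\bigr).
\end{aligned}
\end{equation}
For $L\ge2$ and $2\le d\le m/12$ we prove the following. The first two items concern $s\le n^2$, outside polylogarithmic windows around $d$, $W$ and $n^2$.
\begin{itemize}
\item \emph{Memorization.} Fitting $s$ arbitrary labels costs $\alpha(s)$ bits of population entropy and $\beta(s)$ bits of sample entropy, up to an additive $O(\log\log n)$. No input distribution does better, and the uniform distribution on the sphere attains both values (Theorem~\ref{thm:mem}). This determines both shattering dimensions (Corollary~\ref{cor:vc}).
\item \emph{Learning curves.} The worst generalization gap is $\min\{1,H/\alpha(s)\}$, and the best learning rule has excess risk $\min\{1/2,H/(2\beta(s))\}$. Both hold up to a factor $1+o(1)$ and an additive $O(\log\log n)$ in the denominator (Theorem~\ref{thm:curve}).
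\item \emph{Large samples.} If $V$ is the classical VC dimension, the effective dimension $D$ is $\Theta(VH/\log n)$ for $1\le H\le\log n$ and $L,m$ above absolute constants. This is $\Theta(HL^2m^2)$ when $L\le m^{O(1)}$ (Theorem~\ref{thm:large}).
\end{itemize}

\section{Related Work}
\paragraph{Entropy of Activation Regions}
The RTG and its region entropy are studied in~\cite{rtg,source}. Janik and Witaszczyk~\cite{janik} and Mylius-Kroken et al.~\cite{intrinsic} also build information-theoretic diagnostics from activation patterns. Hanin and Rolnick~\cite{hanin} count regions at initialization and during memorization.

\paragraph{Expressivity and Capacity Bounds}
Without an entropy constraint, Bartlett, Harvey, Liaw and Mehrabian~\cite{bhlm} proved $V=O(WL\log W)$ and nearly matched it. A lower bound for uniform width follows from Shen, Yang and Zhang~\cite{syz}, and Vardi, Yehudai and Shamir~\cite{vys} obtained near-optimal memorization of separated data. We use two standard tools from this literature: sign counting in parameter space~\cite{gj} and bit extraction~\cite{bmm}. The idea of a distribution-dependent effective VC dimension appears in~\cite{vll}.

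\paragraph{Generalization via Compression}
Region entropy is the mutual information between the input and its activation pattern. Shwartz-Ziv, Painsky and Tishby~\cite{spt} conjectured a gap of order $\sqrt{2^I/s}$ for a representation retaining $I$ bits. Hafez-Kolahi et al.~\cite{hafez} refuted this for learned representations and proved a bound in terms of the entropy of the input itself. Kawaguchi et al.~\cite{kawaguchi} obtained a bound for learned representations by adding the mutual information between the encoder and the sample.

\paragraph{Decision Trees and Neighborly Polytopes}
A ReLU network can be unfolded into an oblique decision tree~\cite{lee}, and Lemma~\ref{lem:few}(i) is a pruned form of that observation. Cutting off positive examples in groups of about $d$ is Baum's idea~\cite{baum}. Lemma~\ref{lem:caps} is a quantitative form of the neighborliness of random polytopes~\cite{dt}, proved with the block decomposition of~\cite{crt}.

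\paragraph{Our Contributions in Context}
To our knowledge, no matching bounds in terms of region entropy were known. Our shattering bound is polynomially smaller than that of~\cite{bhlm} when, for example, $d$ is fixed and $H\le0.99\log n$. Our generalization bounds hold uniformly over networks, so they need no term for the information in the encoder. The main new construction uses bit extraction to decode the \emph{facets of a region}, where earlier constructions decode the label of a point. Many inputs then share one decoding, and hence one activation pattern.

\section{Preliminaries and Definitions}
Logarithms are in base $2$, and $C,c$ are positive absolute constants that may change between occurrences. Throughout, $L\ge2$, $2\le d\le m/12$, and
\[
n=Lm,\qquad W=Lm^2,\qquad \lambda=\log n,
\]
with $n$ larger than an absolute constant. The binary entropy function is $h$, and $h(p)\le p\log(e/p)$. The uniform distribution on the unit sphere of $\R^d$ is $\mu$.

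\begin{definition}[ReLU Network]
A \emph{network} $f:\R^d\to\R$ has $L$ fully connected hidden layers of width $m$, activation $\sigma(z)=\max(0,z)$, and an affine output. Its weights and biases are arbitrary reals, and their number lies between $W/2$ and $2W$. Its classifier $\sgn f$ is $+1$ where $f>0$ and $-1$ elsewhere. The VC dimension of these classifiers is $V$.
\end{definition}

\begin{definition}[Region Entropy~\cite{source}]
The \emph{pattern} $a_f(x)\in\{0,1\}^n$ records which pre-activations are positive. A \emph{region} is a nonempty fiber of $a_f$. The \emph{region entropy} $H_P(f)$ is the entropy of $a_f(X)$ for $X\sim P$. We write $H_S(f)$ when $P$ is uniform on a finite set $S$.
\end{definition}

\begin{definition}[Effective VC Dimensions]
$\VCp(H)$ is the largest $s$ for which there is a $P$ such that $\{f:H_P(f)\le H\}$ shatters $s$ independent draws from $P$ with probability at least $1/2$. $\VCe(H)$ is the largest size of a set $S$ shattered by $\{f:H_S(f)\le H\}$.
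\end{definition}

\begin{definition}[Gap and Minimax Risk]
Let $\mathcal D$ range over distributions on $\R^d\times\{\pm1\}$, with input marginal $P$. Let $\err$ and $\herr$ be the classification errors under $\mathcal D$ and on $s$ independent examples. Set
\begin{align*}
\Gap(H,s)&=\sup_{\mathcal D}\,\E\sup_{H_P(f)\le H}\bigl(\err f-\herr f\bigr),\\
\Risk(H,s)&=\inf_{\hat g}\,\sup_{\mathcal D}\Bigl(\E\err\hat g-\inf_{H_P(f)\le H}\err f\Bigr),
\end{align*}
where $\hat g$ ranges over all randomized learning rules. Trivially $\Gap\le1$ and $\Risk\le1/2$.
\end{definition}

\begin{definition}[Regular Sample Size]
An integer $s$ is \emph{regular} if $d\lambda^6\le s\le W/\lambda^6$ or $W\lambda^6\le s\le n^2/\lambda^6$. For such $s$ we have $\alpha(s)\le\lambda$ and $\alpha(s)\le\log(s/d)\le2\lambda$.
\end{definition}

We use the following known facts. Here $\Pi_{\mathcal A}(t)$ is the largest number of traces of a class $\mathcal A$ on $t$ points, and $\hat P$ is the empirical measure of $s$ draws from $P$. Our classes are semialgebraic, so the usual measurability conditions hold.

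\emph{(F1) Sign patterns} (Warren; see~\cite{bhlm}). For $M\ge1$ polynomials of degree at most $D\ge1$ in $w$ real variables, the vector recording which are positive takes at most $(CDM)^w$ values.

\emph{(F2) Uniform deviations}~\cite{bbl}. For a class $\mathcal A$ of sets, $\E\sup_{\mathcal A}|P-\hat P|$ is at most $C\sqrt{\log(2\Pi_{\mathcal A}(s))/s}$. It is also at most $C\sqrt{v/s}$ if the VC dimension is at most $v\ge1$. With probability at least $1-1/s$, all $A\in\mathcal A$ satisfy $P(A)\le2\hat P(A)+\rho$ and $\hat P(A)\le2P(A)+\rho$, where $\rho=C\log(2s\,\Pi_{\mathcal A}(2s))/s$.

\emph{(F3) Covering}~\cite{haussler}. A class of VC dimension at most $v\ge1$ has a cover of radius $\delta\le1$ and size $(C/\delta)^{Cv}$ in $L^1$ of any probability measure.

\emph{(F4) The sphere.} For a unit vector $v$ and $t\ge0$, $\mu\{\langle v,x\rangle\ge t\}\le e^{-dt^2/2}$~\cite[Lemma 2.2]{ball}. Let $X_1,\dots,X_s\sim\mu$ be independent and $d\ge Cq\log(2s)$. With probability at least $1-2e^{-cd}$, all vectors $a$ with at most $q$ nonzero entries satisfy $\frac12\|a\|_2\le\|\sum_ia_iX_i\|_2\le\frac32\|a\|_2$~\cite[Theorem 5.65]{versh}.

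\emph{(F5) VC dimension.} We have $V\le Cn^2\lambda$~\cite{bhlm}. If $L\ge31$ and $m\ge243$, networks approximate every $1$-Lipschitz function on $[0,1]$ uniformly within $C/(n^2\log m)$~\cite[Corollary 1.2]{syz}. Approximating zigzag functions with prescribed signs on a grid then gives $V\ge cn^2\log m$.

\section{Theoretical Framework}
We first show that a network of low entropy is close to a simple classifier. We then construct networks of low entropy that memorize, and combine the two sides.

Let $\mathcal T_K$ be the class of binary decision trees with labels $\pm1$ and fewer than $2K$ tests, each asking whether an affine function is positive. Let $\mathcal U_K$ be the class of unions of at most $K$ regions of a single, arbitrary network.

\begin{lemma}[Complexity of a Few Regions]\label{lem:few}
Let $K,t\ge1$.

(i) On any $K$ regions of $f$, the classifier $\sgn f$ agrees with some $g\in\mathcal T_K$. Moreover $\log\Pi_{\mathcal T_K}(t)\le CKd\log(2t)$.

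(ii) We have
\[
\log\Pi_{\mathcal U_K}(t)\le C\min\{Knd\log(2t),\ Kn+W\log(nt)\}.
\]
\end{lemma}

\begin{proof}
For a pattern $a$, replace each ReLU by multiplication by its bit in $a$, and let $z^a_j(x)$ be the resulting pre-activation of neuron $j$. It is affine in $x$ and a polynomial of degree at most $L$ in the parameters. By induction on the layers, $a_f(x)=a$ if and only if $\mathbf 1[z_j^a(x)>0]=a_j$ for all $j$.

(i) Order the neurons layer by layer. Given two or more patterns, let $j$ be the first neuron on which they do not all agree. The function $z_j^a$ is the same for all of them, and testing it splits their regions into two nonempty families. Recursion separates $K$ regions with $K-1$ tests. On each region $f$ is affine, so one more test per leaf gives its sign. There are at most $C^K$ labeled tree shapes, and each test has at most $(Ct)^{d+1}$ traces by (F1).

(ii) A region is defined by $n$ affine inequalities, which gives the first bound. For the second we may assume $K\le t$, since only regions containing one of the $t$ points matter. Fix $K$ patterns, with repetitions allowed, in one of $2^{Kn}$ ways. The trace of the union is now determined by the signs of $Knt$ fixed polynomials in at most $2W$ variables. By (F1) there are at most $(CLKnt)^{2W}$ possibilities.
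\end{proof}

\textit{Interpretation.} The classical VC bound counts sign patterns once per layer, at total cost about $WL$. If only $K$ regions matter, we can name their patterns and count once.

Rank the regions of $f$ by decreasing $P$-mass, and let $\omega(K)$ be the mass outside the first $K$. The region of rank $i$ has mass at most $1/i$, so $H_P(f)\ge\E\log(\text{rank})$. For integers $0\le K_1\le K_2$ this gives
\begin{equation}\label{eq:rank}
H_P(f)\ge\omega(K_1)\log(K_1+1)+\omega(K_2)\log\frac{K_2+1}{K_1+1}.
\end{equation}
For regular $s$ we abbreviate $\alpha=\alpha(s)$ and $\beta=\beta(s)$, and take
\[
K_1=\lfloor2^\alpha/\lambda^6\rfloor,\qquad K_2=\lfloor s/(d\lambda^6)\rfloor .
\]
Lemma~\ref{lem:few} gives
\begin{equation}\label{eq:small}
\log\Pi_{\mathcal U_{K_1}}(s)+\log\Pi_{\mathcal T_{K_2}}(s)\le Cs/\lambda^5 .
\end{equation}
Here we use the first bound in part (ii) for $s\le W$ and the second for $s\ge W\lambda^6$. The class $\mathcal U_0=\{\emptyset\}$ is trivial.

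\begin{proposition}[Entropy Implies Compression]\label{prop:comp}
For regular $s$ there is a class $\mathcal G$ of classifiers, depending only on $d,L,m,s$, with $\log\Pi_{\mathcal G}(s)\le Cs/\lambda^5$ and the following property. For every $P$ and every network $f$, some $g\in\mathcal G$ satisfies
\[
(2\beta-12\log\lambda)\,P(g\ne\sgn f)\le H_P(f).
\]
\end{proposition}

\begin{proof}
Let $\mathcal G$ consist of $\mathcal T_{K_2}$ together with all classifiers that agree with a member of $\mathcal T_{K_2}$ on some $U\in\mathcal U_{K_1}$ and are constant off $U$. The growth bound follows from \eqref{eq:small}.

The tree for the $K_2$ heaviest regions differs from $\sgn f$ on mass at most $\omega(K_2)$. If we use it only on the $K_1$ heaviest regions, and use the better constant elsewhere, the mass is at most $\omega(K_1)/2$. Let $\varepsilon$ be the smaller of these two bounds. Then $\omega(K_1)\ge2\varepsilon$ and $\omega(K_2)\ge\varepsilon$, so \eqref{eq:rank} yields
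\begin{align*}
H_P(f)&\ge\varepsilon\bigl(\log(K_1+1)+\log(K_2+1)\bigr)\\
&\ge\varepsilon(2\beta-12\log\lambda).\qedhere
\end{align*}
\end{proof}

\textit{Interpretation.} Telling regions apart is cheaper than describing their boundaries. The two prices are the two terms of $\beta$.

For the constructions, fix a small absolute constant $c_0>0$ and set $k=\max\{1,\lfloor c_0d/\lambda\rfloor\}$. Then $k\ge cd/\lambda$.

\begin{lemma}[Small Caps Isolate Groups]\label{lem:caps}
Let $s\le n^2$ and let $X_1,\dots,X_s\sim\mu$ be independent. With probability at least $1-1/n$, every $I\subseteq[s]$ with $1\le|I|\le k$ has an affine function $\varphi_I$, with integer coefficients of size at most $n^{13}$, such that
\[
\varphi_I(X_i)>0\iff i\in I,\qquad \mu\{\varphi_I>0\}\le n^{-6}.
\]
\end{lemma}

\begin{proof}
It suffices to find a real affine $\psi$, with coefficients of size at most $n^{12}$, such that $\psi(X_i)\ge1$ for $i\in I$, $\psi(X_i)\le-1$ for $i\notin I$, and $\mu\{\psi>-1/2\}\le n^{-6}$. Indeed, rounding the coefficients of $(d+1)\psi$ changes its values on the sphere by at most $(d+1)/2$.

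Suppose $k=1$. A cap of angular radius $\vartheta<\pi/2$ has measure at most $\vartheta/\pi\le\sin(\vartheta/2)$, as one sees by projecting to a $2$-dimensional subspace containing its center. Hence $\{\langle X_i,x\rangle\ge1-2n^{-12}\}$ has measure at most $n^{-6}$. With probability at least $1-s^2n^{-6}$, none of these caps contains a second sample point. For $I=\{i\}$ take $\psi(x)=1+n^{12}(\langle X_i,x\rangle-1)$.

Suppose $k\ge2$, so that $d\ge k\lambda/c_0$. For small $c_0$, (F4) holds with $q=37k$ and probability at least $1-1/n$. Let $a$ be a probability vector on $I$, and let $b\ge0$ be supported off $I$ with $\|b\|_1\le1$. Split $b$, in decreasing order of entries, into blocks $b^1,b^2,\dots$ of $36k$ entries. Then $\|b^{j+1}\|_2\le\|b^j\|_1/(6\sqrt k)$, so
\begin{align*}
\Bigl\|\sum_i(a_i-b_i)X_i\Bigr\|_2&\ge\tfrac12\|a-b^1\|_2-\tfrac32\sum_{j\ge2}\|b^j\|_2\\
&\ge\frac1{2\sqrt k}-\frac1{4\sqrt k}=\frac1{4\sqrt k}.
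\end{align*}
Thus the convex hulls of $\{X_i:i\in I\}$ and $\{0\}\cup\{X_i:i\notin I\}$ are at distance at least $1/(4\sqrt k)$. There are a unit vector $v$ and $\tau\in[0,1]$ such that $\langle v,x\rangle\ge\tau+1/(4\sqrt k)$ on the first hull and $\langle v,x\rangle\le\tau$ on the second. Take $\psi(x)=8\sqrt k(\langle v,x\rangle-\tau)-1$. If $\psi(x)>-1/2$, then $\langle v,x\rangle>1/(16\sqrt k)$. This event has measure at most $e^{-d/(512k)}\le n^{-6}$ for small $c_0$.
\end{proof}

\textit{Usefulness.} One neuron can mark any $k$ sample points while staying off on almost the whole population.

\begin{lemma}[Reusing Neurons Across Slabs]\label{lem:switch}
Let $t_1<\dots<t_{K-1}$ and $\eta>0$. Define the \emph{slab} of $x$ by $j(x)=1+|\{i:x_1>t_i\}|$. Call $x\in[-1,1]^d$ \emph{good} if $|x_1-t_i|\ge\eta$ for all $i$. Let $\varphi_{j,l}$, for $j\in[K]$ and $l\in[J]$, be affine functions with integer coefficients of size at most $n^{13}$. Assume one of the following:
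\begin{itemize}
\item[(a)] $K\le m/(4d)$ and $J\le n/8$;
\item[(b)] $L\ge4$, $K\le n/100$ and $J\le n/(3000\,d\lambda)$.
\end{itemize}
Then there is a network such that, for good $x$,
\[
f(x)=\sum_{l=1}^J\sigma\bigl(\varphi_{j(x),l}(x)\bigr),
\]
and $a_f(x)$ is determined by $j(x)$ and $\{l:\varphi_{j(x),l}(x)>0\}$.
\end{lemma}

\begin{proof}
We consider only good inputs. To \emph{carry} a bounded quantity through a layer, add a large constant to it, so that its neuron is always on. Unused neurons are constant.

Put $x_0=1$, $t_0=-1-\eta$ and $z_j=2(x_1-t_{j-1})/\eta$ for $j\in[K]$. Then $|z_j|\ge2$, and for $0\le i\le d$,
\begin{equation}\label{eq:gate}
\sigma(z_j+x_i)-\sigma(z_j)=x_i\,\mathbf 1[j\le j(x)].
\end{equation}
The states of both neurons depend only on $j(x)$.

(a) The first layer holds the $K(d+2)\le m/2$ neurons in \eqref{eq:gate}, and every later layer copies them. By telescoping, each function $\varphi_{j(x),l}(x)$ is a linear combination of their outputs. Each later layer uses one neuron to carry the running sum, and has at least $m/4$ neurons left for terms $\sigma(\varphi_{j(x),l}(x))$. This accommodates $(L-1)m/4\ge n/8$ terms.

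(b) Put $u=\lfloor m/6\rfloor$ and $T=\lfloor L/4\rfloor$, so that $uT\ge n/100$. Write all coefficients in two's complement with a common length of at most $15\lambda$ bits. Each $\varphi_{j,l}$ becomes a sum of at most $30d\lambda$ terms $b\kappa x_i$, where $b$ is a bit and $\kappa$ is a signed power of two. Only the bits depend on $j$.

List the terms of $\varphi_{j,1},\dots,\varphi_{j,J}$ consecutively in $T$ rows of length $u$, padding with zero bits. Read from the top, the bits of column $\nu$ form the binary expansion of an integer $w_\nu(j)\in[0,2^T)$. With $w_\nu(0)=0$,
\[
w_\nu(j(x))=\sum_{j=1}^K\bigl(w_\nu(j)-w_\nu(j-1)\bigr)\mathbf 1[j\le j(x)].
\]
The first $T$ layers compute these $u$ integers. Each layer produces up to $u$ of the indicators by \eqref{eq:gate}, and carries $x$ and the $u$ partial sums.

Next we process the rows $r=1,\dots,T$, using three layers per row. Before row $r$, each column holds an integer $w\in[0,2^{T-r+1})$.
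\begin{enumerate}
\item Carry $w$ and compute its leading bit as
\[
b=\sigma(w-2^{T-r}+1)-\sigma(w-2^{T-r}).
\]
\item Carry $b$ and the new integer $w-2^{T-r}b$. Compute $\sigma(x_i+4b-2)=bx_i+2b$, where $i$ is the index belonging to this position. All terms of row $r$ are now affine functions of the outputs of this layer.
\item Carry the new integers. For each of the at most $u$ functions whose last term lies in row $r$, compute $\sigma(\varphi_{j(x),l}(x))$.
\end{enumerate}
These layers also carry $x$, the running output, and the partial sum of the at most one function left unfinished by the last completed row. The width is at most $3u+d+2\le m$ and the depth is $4T\le L$. Any remaining layers carry the output.

The integers and bits depend only on $j(x)$, and the product neuron in step 2 is on exactly when $b=1$. Hence only the $J$ neurons $\sigma(\varphi_{j(x),l}(x))$ change state within a slab.
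\end{proof}

\textit{Interpretation.} Design (a) spends one neuron per cap, but stores only about $W$ coefficients. Design (b) stores about $n^2/\lambda$ coefficients, but spends about $d\lambda$ neurons to decode each cap. The next theorem shows that this extra factor $d$ cannot be avoided.

\begin{theorem}[Entropy Cost of Memorization]\label{thm:mem}
\mbox{}

(i) Let $d\le s\le W/\lambda^3$ or $W<s\le n^2/\lambda^3$. With probability at least $1-1/n$, every labeling of a sample $S\sim\mu^s$ is fitted by a network with
\[
H_\mu(f)\le\alpha(s)+C\log\lambda,\quad H_S(f)\le\beta(s)+C\log\lambda .
\]
If $s\le nd/\lambda^3$, one can also have $H_\mu(f)\le1/n$.

(ii) Let $s$ be regular, and let the labels be independent fair signs. For any $P$ and $S\sim P^s$, with probability at least $1-1/\lambda$, every network fitting the labels has $H_P(f)\ge\alpha(s)-C\log\lambda$. For any fixed set $S$ of size $s$, with probability at least $1-1/\lambda$, every network fitting the labels has $H_S(f)\ge\beta(s)-C\log\lambda$.
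\end{theorem}

\begin{proof}
(i) Assume the conclusion of Lemma~\ref{lem:caps}. Use design (a) of Lemma~\ref{lem:switch} if $s\le W$ and design (b) otherwise. Take the largest allowed $J$, and set $K=\lceil s/(Jk)\rceil$.

In the first case $Jk\ge cnd/\lambda$, so
\[
K+1\le2+Cm/(d\lambda^2)\le m/(4d),
\]
where we used $m\ge12d$. In the second case $L=n^2/W\ge\lambda^3$, so $J\ge cn/(d\lambda)$ and $Jk\ge cn/\lambda^2$. Then $K+1\le2+Cn/\lambda\le n/100$. In both cases even $K+1$ slabs are allowed, and
\begin{equation}\label{eq:K}
\log K\le\alpha(s)+C\log\lambda .
\end{equation}
Also $K=1$ if $s\le nd/\lambda^3$.

Suppose first that at most half the labels are positive. The first coordinates are almost surely distinct, so we can choose $K$ slabs with at most $Jk$ sample points each. Split the positive points of each slab into at most $J$ groups of size $k$, the last possibly smaller. Give the slab the functions $\varphi_I$ of its groups, padded with the constant $-1$. Choose $\eta$ so small that all sample points are good and the good set has measure at least $1-n^{-4}$. The network of Lemma~\ref{lem:switch} is positive on the positive points and zero on the other sample points.

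There are at most $s\le n^2$ caps. So outside a set of measure at most $2n^{-4}$, the pattern is a function of the slab. A pattern has $n$ bits, and therefore
\begin{equation}\label{eq:slab}
H_\mu(f)\le H_{\rm slab}+h(2n^{-4})+2n^{-3}\le H_{\rm slab}+1/n,
\end{equation}
where $H_{\rm slab}\le\log K$ is the entropy of $j(X)$ for $X\sim\mu$.

On the sample, the negative points have at most $K$ patterns. The positive points have one pattern per group, hence at most $s/k+K\le C\lambda s/d$ patterns. Conditioning on the label, and using that at most half are positive, gives
\[
H_S(f)\le1+\tfrac12\log K+\tfrac12\log(s/k+K).
\]
Both claims now follow from \eqref{eq:K}. If most labels are positive, build $f$ for the opposite labels and output $\xi-f$ for a small $\xi>0$. This does not change the patterns.

(ii) Condition on the points. By Hoeffding's inequality, every $g\in\mathcal G$ errs on at least a fraction $1/2-1/\lambda$ of the labels, except with probability $2^{Cs/\lambda^5}e^{-2s/\lambda^2}\le1/n$. Assume this, and let $f$ fit the labels. Proposition~\ref{prop:comp}, applied to the empirical measure, gives
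\[
H_S(f)\ge(\tfrac12-\tfrac1\lambda)(2\beta-12\log\lambda)\ge\beta-C\log\lambda .
\]

For the population bound, let $U$ be the union of the $K_1$ regions of $f$ with the largest $P$-mass. Some member of $\mathcal G$ agrees with $\sgn f$ on $U$ and predicts the majority of the remaining labels off $U$. Its empirical error is at most $(1-\hat P(U))/2$, so $\hat P(U)\le2/\lambda$. By \eqref{eq:small}, (F2) and Markov's inequality, $|P-\hat P|\le1/\lambda$ on all of $\mathcal U_{K_1}$, except with probability $C\lambda^{-3/2}$. Then $\omega(K_1)\ge1-3/\lambda$, and \eqref{eq:rank} gives $H_P(f)\ge\alpha-C\log\lambda$.
\end{proof}

\textit{Implication.} About $nd$ labels can be memorized at essentially zero population entropy. Each further doubling of the sample costs one bit. Across the window around $s=W$, the cost rises from about $\log(m/d)$ to about $\log m$.

\begin{corollary}[Effective VC Dimension]\label{cor:vc}
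For all $H\ge1$, up to factors $\lambda^C$ in both directions,
\begin{align*}
\VCp(H)&\approx\min\{nd\,2^H,\ W+n2^H,\ n^2\},\\
\VCe(H)&\approx\min\{d\,4^H,\ d\sqrt n\,2^H,\ W+\sqrt{nd}\,2^H,\ n^2\}.
\end{align*}
\end{corollary}

\begin{proof}
Let $\gamma=\alpha$ for the first formula and $\gamma=\beta$ for the second. Let $s_*$ be the largest real $s\in[d,n^2]$ with $\gamma(s)\le H$. By \eqref{eq:thresholds}, $s_*$ is within a factor $2$ of the right-hand side. Wherever $\gamma$ is positive, multiplying $s$ by $t\ge1$ raises it by at least $\frac12\log t$. Every subinterval $[t,t\lambda^{25}]$ of $[d,n^2]$ contains a regular integer. Fix a large constant $A$.

\emph{Upper bounds.} If $s_*\lambda^{A+25}>n^2$, use $V\le Cn^2\lambda$. Otherwise take a regular $s\in[s_*\lambda^A,s_*\lambda^{A+25}]$. Then $\gamma(s)\ge H+\frac A3\log\lambda$. Theorem~\ref{thm:mem}(ii) gives $\VCp(H)<s$, because a subsample of a shattered sample is shattered.

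For $\VCe$, suppose a set $S$ with $|S|\ge s$ is shattered. Label it at random, choose a fitting $f$ with $H_S(f)\le H$, and independently choose a uniform $s$-subset $S'$. Concavity of entropy gives $\E H_{S'}(f)\le H$. Theorem~\ref{thm:mem}(ii) gives $\E H_{S'}(f)\ge(1-1/\lambda)(\beta(s)-C\log\lambda)>H$, a contradiction.

\emph{Lower bounds.} If $H>(A+25)\log\lambda$, then $s_*\ge d\lambda^{A+25}$. Take a regular $s\in[s_*\lambda^{-A-25},s_*\lambda^{-A}]$. It has $\gamma(s)\le H-\frac A2\log\lambda$, so Theorem~\ref{thm:mem}(i) applies. For smaller $H$, it suffices that $\VCp(H)\ge\lfloor nd/\lambda^3\rfloor$ and $\VCe(H)\ge d$. The first is the last claim of Theorem~\ref{thm:mem}(i). The second holds because an affine function can be computed on a finite set with all neurons on.
\end{proof}

\textit{Implication.} For $d=2$ and $H=\log n$, the two dimensions are about $n^2$ and $n^{3/2}$. The bound proposed in~\cite{source} would give $O(n\log n)$.

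\begin{theorem}[Learning Curves with Leading Constants]\label{thm:curve}
There is an absolute constant $C_1$ such that, with $\Delta=C_1\log\lambda$, every regular $s$ and every $H\ge1$ satisfy
\begin{align*}
\Gap(H,s)&\ge(1-1/\lambda)\min\{1,\ H/(\alpha+\Delta)\},\\
\Gap(H,s)&\le H/(\alpha-\Delta)\qquad\text{if }\alpha>\Delta,\\
\Risk(H,s)&\ge(1-1/\lambda)\min\{1/2,\ H/(2\beta+\Delta)\},\\
\Risk(H,s)&\le H/(2\beta-\Delta)\qquad\text{if }2\beta>\Delta.
\end{align*}
Both lower bounds hold with noiseless labels.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $H_P(f)\le H$. Let $U$ be the union of its $K_1$ heaviest regions, and let $g\in\mathcal T_{K_2}$ agree with $\sgn f$ on $U$. Then $\err f-\herr f$ is at most $\omega(K_1)$ plus the deviation of the event $\{x\in U,\ g(x)\ne y\}$. By \eqref{eq:rank}, \eqref{eq:small} and (F2),
\[
\Gap(H,s)\le\frac{H}{\alpha-6\log\lambda}+C\lambda^{-5/2}.
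\]
For the risk, minimize the empirical error over $\mathcal G$. Proposition~\ref{prop:comp} and (F2) give
\[
\Risk(H,s)\le\frac{H}{2\beta-12\log\lambda}+C\lambda^{-5/2}.
\]
Both denominators are at most $3\lambda$, and $H\ge1$. Lowering a denominator by $1$ therefore adds at least $1/(9\lambda^2)$, which absorbs the last term.

\emph{Lower bound for the gap.} Let $P=\mu$ and let every label be $+1$. Put $p=\min\{1,H/(\alpha+\Delta)\}\ge1/(2\lambda)$, and choose $t$ with $\mu\{x_1<t\}=p$. On $\{x_1<t\}$, use at most $K$ slabs and cover the sample points by caps, as in Theorem~\ref{thm:mem}(i). Add the slab $\{x_1>t\}$, with the constant function $1$.

This network has $\herr f=0$ and $\err f\ge p-2n^{-4}$. Its slab entropy is at most $h(p)+p\log K$. By \eqref{eq:K} and \eqref{eq:slab}, $H_\mu(f)\le p(\alpha+C\log\lambda)\le H$ once $C_1$ is large. The construction succeeds with probability at least $1-1/n$. When it fails, the constant network has gap zero. The expected gap is thus at least $p-2/n\ge(1-1/\lambda)p$.

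\emph{Lower bound for the risk.} Apply Theorem~\ref{thm:mem}(i) with $s'=\lceil\lambda^2\rceil s$. It gives a set $S'$ of $s'$ points on which every labeling is fitted with $H_{S'}(f)\le\beta+C\log\lambda$. Put $p=\min\{1,2H/(2\beta+\Delta)\}\ge1/(2\lambda)$, fix $o\in S'$, and let
\[
P=(1-p)\,\delta_o+p\,\mathrm{Unif}(S').
\]
Each of these networks has $H_P(f)\le h(p)+pH_{S'}(f)\le p(\beta+\Delta/2)\le H$. So every labeling has optimal error zero.

Choose the labeling uniformly. Each point other than $o$ appears in the sample with probability at most $s/s'\le\lambda^{-2}$. If it does not appear, any learner misclassifies it with probability $1/2$. The expected error is at least $\frac p2(1-1/s')(1-\lambda^{-2})\ge\frac p2(1-1/\lambda)$.
\end{proof}

\textit{Implication.} Bounded region entropy does force generalization. Below the VC dimension, however, the error decays only like $H/\log s$, whatever the learning rule.

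\textit{Usefulness.} A network that fits its training data may have error $H/\alpha$. Minimizing over $\mathcal G$ achieves $H/(2\beta)$, which is at most half of that.

\begin{theorem}[Entropy Replaces the Logarithm]\label{thm:large}
Let $L\ge31$, $m\ge243$, $1\le H\le\lambda$ and $s\ge(W+n^{3/2})\lambda^3$. Then $\Gap(H,s)$ and $\Risk(H,s)$ both lie between $cM$ and $CM$, where
\[
M=\min\Bigl\{\frac H\lambda,\ \sqrt{\frac H\lambda\cdot\frac Vs}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Put $p=H/\lambda$. By (F5), $cn^2\le V\le n^3$ and $W\lambda\le CV$.

\emph{Lower bounds.} We use Assouad's method. Take $V$ shattered points. Give one of them mass $1-p/5$ and label $+1$, and give each of the others mass $\pi=p/(5(V-1))$. The input has entropy at most $\frac p5\log(5eV/p)\le H$, so every network has $H_P(f)\le H$.

Let the label of the $i$th light point have mean $\zeta y_i$, where the $y_i$ are independent fair signs and $\zeta=\frac14\min\{1,(\pi s)^{-1/2}\}$. Changing one $y_i$ changes the law of the sample by KL divergence at most $3\pi s\zeta^2\le3/16$ nats. By Pinsker's inequality, any learner predicts $y_i$ wrongly with probability at least $1/4$. Each such mistake costs $\pi\zeta$, so the expected excess risk is at least $p\zeta/20\ge cM$. This applies in particular to empirical error minimization over all networks, whose expected excess risk on these distributions is at most $\Gap(H,s)$.

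\emph{Upper bounds.} Let $K=\lceil\sqrt n\rceil$. A \emph{remainder} of $f$ is the complement of a union of at most $K$ of its regions. Let $\mathcal F_q$ be the set of networks with a remainder of $P$-mass at most $q$, and define $\hat{\mathcal F}_q$ likewise using $\hat P$. By \eqref{eq:rank}, $H_P(f)\le H$ implies $f\in\mathcal F_{2p}$.

Apply (F2) to the class of all remainders. Lemma~\ref{lem:few}(ii) and the assumption on $s$ give $\rho\le C/\lambda^2\le p$. Hence, on an event $\mathcal E$ of probability at least $1-1/s$,
\[
\mathcal F_{2p}\subseteq\hat{\mathcal F}_{5p}\subseteq\mathcal F_{11p},
\]
and every remainder with $P(B)\le11p$ has $\hat P(B)\le23p$. It now suffices to prove
\begin{equation}\label{eq:dev}
\E\sup_{f\in\mathcal F_{11p}}|\err f-\herr f|\le CM .
\end{equation}
This bounds the gap directly. It also bounds the risk of minimizing the empirical error over $\hat{\mathcal F}_{5p}$, since $1/s\le M$.

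For $f\in\mathcal F_{11p}$, take a remainder $B$ with $P(B)\le11p$ and a tree $g\in\mathcal T_K$ agreeing with $\sgn f$ off $B$. The $0$--$1$ losses satisfy
\[
\ell_f=\ell_g+\mathbf 1_B\ell_f-\mathbf 1_B\ell_g .
\]
By Lemma~\ref{lem:few}(i), $\mathcal T_K$ has VC dimension at most $Cn^{3/2}\lambda$. This is at most $C\min\{pV,\,p^2s\}$, so the first term contributes at most $CM$ to \eqref{eq:dev}. Each of the other two terms deviates by at most $23p$ on $\mathcal E$. It remains to bound their expected deviations by $C\sqrt{pV/s}$.

Both have the form $\mathbf 1_B\ell$, with $\ell$ in a class of VC dimension at most $CV$. Symmetrize, fix a sample in $\mathcal E$, and let $0<\delta\le1$. Among the remainders with $P(B)\le11p$, take a maximal family that is $p\delta$-separated in $L^1(\hat P)$, and let $N$ be its size. If $N\ge2$, then $t=\lceil2\ln N/(p\delta)\rceil$ draws from $\hat P$ distinguish all its members with positive probability. Lemma~\ref{lem:few}(ii) therefore gives $\log N\le C(Kn+W\log(nt))$. Solving for $\log N$, and using $p\ge1/\lambda$ and $W\lambda\le CV$, we get
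\[
\log N\le C\bigl(Kn+W\log(n/\delta)\bigr)\le CV\log(2/\delta).
\]

For each member $B'$ of the family with $\hat P(B')>0$, use (F3) to cover the losses at radius $\delta$ under the empirical measure conditioned on $B'$. If $\hat P(B')=0$, one function suffices. We obtain an empirical $L^1$ cover of the functions $\mathbf 1_B\ell$ with radius $24p\delta$ and log-size at most $CV\log(2/\delta)$. These functions take values in $\{0,1\}$, so the $L^2$ radius is $\sqrt{24p\delta}$, and their $L^2$ norms are at most $\sqrt{23p}$. Dudley's entropy integral~\cite[Chapter 8]{hdp} bounds their Rademacher average by
\[
\frac C{\sqrt s}\int_0^{\sqrt{24p}}\sqrt{V\log(48p/\varepsilon^2)}\,d\varepsilon\le C\sqrt{\frac{pV}s}.
\]
Samples outside $\mathcal E$ contribute at most $C/s$. This proves \eqref{eq:dev}.
\end{proof}

\textit{Implication.} If $L\le m^{O(1)}$, then $V=\Theta(n^2\lambda)$, and for large $s$ the rate is $\Theta(\sqrt{HL^2m^2/s})$. In this regime the linear dependence on $H$ proposed in~\cite{source} is correct, but the factor $Lm$ must be squared.

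\section{A Worked Example}
We ran no experiments. The values below are limits computed from Theorem~\ref{thm:curve}. Take $L=m$, $d=\lfloor\sqrt m\rfloor$ and $H=\frac14\log m$, and let $m\to\infty$. Then $W=m^3$ and $n^2=m^4$.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$s$ & $\alpha/\log m$ & $\beta/\log m$ & $\Gap$ & $\Risk$\\
\hline
$m^{2}$ & $0$ & $0.75$ & $1$ & $1/6$\\
$m^{2.9}$ & $0.4$ & $1.4$ & $5/8$ & $5/56$\\
$m^{3.1}$ & $1.1$ & $1.85$ & $5/22$ & $5/74$\\
$m^{3.5}$ & $1.5$ & $2.25$ & $1/6$ & $1/18$
\end{tabular}
\end{center}
As the exponent of $s$ crosses $3$, the limiting gap drops discontinuously from $1/2$ to $1/4$. For exponents above $4$, Theorem~\ref{thm:large} shows that both quantities are $\Theta(m^2\sqrt{(\log m)/s})$.

\section{Conclusion}
Region entropy controls the capacity of ReLU networks, though less strongly than was proposed. The number of labels that can be memorized grows exponentially in $H$, with a plateau at the number of weights. For large samples, entropy multiplies the classical VC dimension by $H/\log n$, and no learning rule gains more.

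Our results leave open the logarithmic factors in Corollary~\ref{cor:vc}, the shape of the transition within a polylogarithmic factor of $s=W$, and the case $d>m/12$. The constructions use large, precisely chosen weights. We make no claim that gradient descent finds them, and stronger bounds may hold under norm constraints.

\section{Broader Impact}
This work is theoretical. Its practical message is a caution: a network with nearly zero region entropy can still have memorized about $nd$ arbitrary labels, so low entropy alone should not be taken as evidence against memorization.

\end{document}
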